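\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{alg}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\nr}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb R}
\newcommand{\bigo}{\mathcal O}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Undamped Anderson acceleration of any depth can square the iteration count of a linear contraction (but can do no worse)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Evans, Pollock, Rebholz and Xiao bounded the first-order rate of Anderson acceleration (AA) by the Lipschitz constant of the fixed point map times the gain of the optimization stage. The true rate of the plain iteration is the spectral radius $\rho$ of the derivative, and we ask what can be guaranteed in terms of $\rho$. For every depth $m\ge1$ and every small $\delta>0$ we construct a linear contraction with $\rho=1-\delta$, and a starting point from which each step of undamped AA removes only a fraction $\bigo(\delta^2)$ of the residual. The dimension depends only on $m$, and the optimization coefficients are unique and bounded independently of $\delta$. The exponent two is sharp: if the plain iteration for an affine contraction halves every residual in $N$ steps, then undamped AA does so in at most $96N^2$ steps, and our examples need order $N^2$. In fixed dimension, a matching bound on the asymptotic rate holds for differentiable contractions, along convergent runs with bounded coefficients.
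\end{abstract}

\section{Introduction}

We study how much Anderson acceleration can slow down a linearly converging fixed point iteration. The method, due to Anderson \cite{A65}, replaces the update $x_{k+1}=g(x_k)$ by a combination of the last $m+1$ values of $g$, with coefficients taken from a small least-squares problem. It is widely used when the plain iteration is slow; see \cite{EPRX,WN11} for applications and history.

The standard theory measures the method against the Lipschitz constant $\kappa<1$ of $g$. Toth and Kelley \cite{TK15} showed that for affine $g$ each step multiplies the residual norm by at most $\kappa$, and proved local results for nonlinear $g$. Evans, Pollock, Rebholz and Xiao \cite{EPRX} improved the first-order factor of the undamped method to $\theta_k\kappa$, where $\theta_k\le1$ is the gain of the optimization stage. Pollock and Rebholz \cite{PR21} sharpened the higher-order terms. The picture drawn in \cite{EPRX} is that acceleration helps iterations that converge linearly, and slightly slows those that converge quadratically.

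The plain iteration, however, converges at the rate $\rho$, the spectral radius of $g'(x^*)$ at the fixed point. For nonnormal problems $1-\rho$ can be much larger than $1-\kappa$. Asymptotic factors of the accelerated method are studied in \cite{DH22,DHK}, and in \cite{GLZ} for symmetric problems. The closest work to ours is that of Lerman and Zhang \cite{LZ26}. They prove that for affine contractions the factor is at most the numerical radius, and that at depth one it can exceed $\rho$ \cite[Theorems 5.1 and 5.3]{LZ26}. For nonlinear contractions the method can even diverge \cite{QLD26}, but this cannot happen for affine ones. To our knowledge, the size of the possible loss as $\rho\to1$, which is where acceleration is wanted, has not been determined at any depth.

The purpose of this paper is to determine its order at every depth, for the undamped method. We construct linear contractions with $\rho=1-\delta$ on which, from a suitable starting point, the residuals satisfy
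\[
\nr{w_{k+1}}>(1-C\delta^2)\nr{w_k}\qquad\text{for all }k\ge0.
\]
The constant $C$ and the dimension depend only on $m$, and dimension ten suffices for $m=1$. The plain iteration gains a digit in $\bigo(\delta^{-1})$ steps from every starting point, while the accelerated run needs order $\delta^{-2}$ steps. So the constant $\kappa$ in the bound of \cite{EPRX} cannot be replaced by $\rho$, or by any fixed positive power of $\rho$. A short complementary argument shows that squaring is the worst that can happen to the iteration count of an affine contraction.

The mechanism is as follows. For $g(x)=Ax$ the residuals are $P_k(A)w_0$, with polynomials satisfying $P_k(1)=1$. The component at an eigenvalue $1+z$ near one is multiplied by $1+P_k'(1)z+\bigo(z^2)$, and the plain iteration has $P_k'(1)=k$. We arrange that the optimization stage makes one long extrapolation which undoes the first-order progress of the other steps, so that $P_p'(1)=\bigo(\delta)$ for a fixed $p$. We also arrange that these $p$ steps repeat forever. The polynomials are chosen first, and the matrix and inner product are fitted to them afterwards, in the spirit of the GMRES constructions of Greenbaum, Pt\'ak and Strako\v s \cite{GPS96}.

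In \S\ref{sec:aa} we recall the algorithm and fix notation. The polynomial construction and a two-step residual estimate occupy \S\ref{sec:tech}. The main results are stated and proved in \S\ref{sec:rates}, and the last section lists what remains open.

\section{Anderson acceleration}\label{sec:aa}

We work in $\R^n$ with the Euclidean inner product $(\cdot,\cdot)$ and norm $\nr{\cdot}$. A contraction is a map $g:\R^n\to\R^n$ with Lipschitz constant $\kappa<1$, and $x^*$ is its fixed point. We consider the algorithm of \cite{EPRX} with all damping factors equal to one. Our residual index is one lower than theirs.

\begin{alg}[Anderson iteration with depth $m$]\label{alg}
Choose $x_0\in\R^n$. For $k=0,1,2,\dots$ let $m_k=\min\{k,m\}$.\\
\indent [a.] Compute $w_k=g(x_k)-x_k$.\\
\indent [b.] Choose $\alpha^k_{k-m_k},\dots,\alpha^k_k$ with sum one to minimize the norm of $w_k^\alpha=\sum_j\alpha_j^kw_j$.\\
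\indent [c.] Set $x_{k+1}=\sum_j\alpha_j^kg(x_j)$.
\end{alg}

Depth zero is the plain iteration. Unless stated otherwise, $m\ge1$ is fixed. The indices $k-m_k\le j\le k$ form the window at step $k$, and the gain is defined by $\nr{w_k^\alpha}=\theta_k\nr{w_k}$. An affine combination $u$ of the residuals in the window equals $w_k^\alpha$ if and only if
\begin{equation}\label{eq:normal}
(u,w_j-u)=0,\qquad k-m_k\le j\le k.
\end{equation}
If $g$ is affine with linear part $A$, then
\begin{equation}\label{eq:affine}
w_{k+1}=Aw_k^\alpha,\qquad \nr{w_{k+1}}\le\theta_k\kappa\nr{w_k}.
\end{equation}
The inequality is the bound of \cite{EPRX}, whose quadratic terms vanish in this case.

We use one external result, due to Davies and Simon \cite{DS06}. If $A$ is an $n\times n$ matrix and the complex number $\zeta$, with $|\zeta|\ge\nr A$, is not an eigenvalue, then
\begin{equation}\label{eq:DS}
\nr{(\zeta I-A)^{-1}}\le\frac{\cot(\pi/(4n))}{\operatorname{dist}(\zeta,\operatorname{spec}A)}.
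\end{equation}
It is not needed for the construction.

\section{Technical preliminaries}\label{sec:tech}

Our examples live on a space of polynomials in $\lambda$. The matrix is multiplication by $\lambda$ modulo a fixed polynomial, and the inner product is close to $f(1)v(1)+\sigma^2E(f,v)$ with $\sigma$ small. In \S\ref{sub:forms} we state the conditions that $E$ must satisfy in the limit $\sigma=0$. The steps before the long extrapolation are constructed in \S\ref{sub:seed} and completed to a period in \S\ref{sub:cycle}. The estimate used for the upper bounds is in \S\ref{sub:two}.

\subsection{Residual polynomials and critical forms}\label{sub:forms}

Let $\Pi$ be the space of real polynomials, and $\Pi_n$ the subspace of those with degree less than $n$. A \emph{form} is a real symmetric bilinear form. Following the polynomial description of the method in \cite{DHK}, a \emph{run} of length $n$ is a sequence
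\[
P_0=1,\qquad U_k=\sum_{j=k-m_k}^k\alpha_j^kP_j,\qquad P_{k+1}=\lambda U_k\qquad(0\le k<n),
\]
where $\sum_j\alpha_j^k=1$ and $\alpha_k^k\ne0$. Both $P_k$ and $U_k$ have degree $k$ and equal one at $\lambda=1$. A form $E$ \emph{fits} the run if
\begin{equation}\label{eq:fit}
E(U_k,P_j-U_k)=0,\qquad 0\le k<n,\quad k-m_k\le j<k.
\end{equation}
As $\alpha_k^k\neq0$, the same then holds for $j=k$. Thus \eqref{eq:fit} says that $E(U_k,P_j)$ is the same for all $j$ in the window.

\begin{definition}\label{def:crit}
Let $\Psi=(\lambda-1)^2\chi$ have degree $n$, where $\chi(1)>0$ and all zeros of $\chi$ lie in the open unit disk. Put $b=\Psi/(\lambda-1)$. For a form $E$ on $\Pi$, put $D(f,v)=E(f,v)-E(\lambda f,\lambda v)$. We call $E$ \emph{critical} for $\Psi$, with constant $h>0$, if
\begin{enumerate}
\item[(C1)] $E(\Psi f,v)=-hf(1)v(1)$ for all $f,v\in\Pi$;
\item[(C2)] $D(b,v)=0$ for all $v\in\Pi_{n-1}$;
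\item[(C3)] $D$ is positive definite on $\Pi_{n-1}$.
\end{enumerate}
\end{definition}

Given $h$, every form on $\Pi_n$ has a unique extension satisfying (C1), namely
\begin{equation}\label{eq:extend}
E(r+\Psi q,\tilde r+\Psi\tilde q)=E(r,\tilde r)-hq(1)\tilde r(1)-hr(1)\tilde q(1),\qquad r,\tilde r\in\Pi_n.
\end{equation}
Since $\lambda b=b+\Psi$, condition (C1) gives $D(b,v)=hv(1)-E(b,(\lambda-1)v)$, and in particular $D(b,b)=0$. So under (C1), condition (C2) says that $b$ is in the kernel of $D$ on $\Pi_n$. It is equivalent to
\begin{equation}\label{eq:C2}
E(b,f)=hf'(1)\qquad\text{for all }f\in\Pi_n\text{ with }f(1)=0.
\end{equation}

Three elementary facts will be used. First, given a basis $u_0,u_1,\dots$, call the restriction of $E(u_k,\cdot)$ to $\spn(u_0,\dots,u_k)$ the $k$th \emph{row} of $E$. The rows determine the form and can be chosen independently of one another. Second, linear maps sufficiently close to a given surjection between finite-dimensional spaces have uniformly bounded right inverses. Third, with the convention $a_n=0$,
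\begin{equation}\label{eq:max}
\sum_{0\le i,j<n}a_{\max(i,j)}y_iy_j=\sum_{0\le i<n}(a_i-a_{i+1})(y_0+\dots+y_i)^2.
\end{equation}

\subsection{The steps before the extrapolation}\label{sub:seed}

\begin{definition}
A \emph{seed} consists of a run of length $N\ge m+2$ and a form $E_0$ which fits it and is critical for a polynomial $\Psi_0$ of degree $N$. Writing $\chi_0,b_0,h_0,D_0$ for the associated objects, we also require
\begin{enumerate}
\item[(S1)] $\Psi_0\in\spn(P_{N-m},\dots,P_N)$;
\item[(S2)] $b_0\notin\spn(P_{N-m},\dots,P_{N-1})$;
\item[(S3)] $P_{N-1}'(1)\ne P_{N-2}'(1)$.
\end{enumerate}
\end{definition}

By (S1) and (C1), the window at step $N$ contains a direction along which the objective decreases linearly without bound. A small perturbation will turn this into a long extrapolation, and (S2) and (S3) will let us control its effect. We treat depth one first.

\begin{lemma}\label{lem:seed1}
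For $m=1$ there is a seed with $N=4$.
\end{lemma}

\begin{proof}
Take $U_0=1$ and
\begin{align*}
U_1&=13P_1-12P_0=13\lambda-12,\\
U_2&=(16P_2-3P_1)/13=16\lambda^2-15\lambda,\\
U_3&=(3P_3+P_2)/4=12\lambda^3-8\lambda^2-3\lambda.
\end{align*}
Let $\Psi_0=P_4-P_3=12\lambda^2(\lambda-1)^2$ and $h_0=36$. Then (S1) holds. Condition (S2) holds because $b_0(1)=0$ and $P_3(1)=1$, and (S3) holds because $P_3'(1)-P_2'(1)=4$.

Define $E_0$ on $\Pi_4$, in the monomial basis, by the leading $4\times4$ block of the first matrix below, and extend it by \eqref{eq:extend}. The matrices of $E_0$ on $\Pi_5$ and of $D_0$ on $\Pi_4$ are then
\[
\begin{pmatrix}
354&289&222&162&99\\
289&229&165&108&48\\
222&165&105&51&-6\\
162&108&51&0&-54\\
99&48&-6&-54&-105
\end{pmatrix},
\qquad
\begin{pmatrix}
125&124&114&114\\
124&124&114&114\\
114&114&105&105\\
114&114&105&105
\end{pmatrix}.
\]
The second matrix annihilates $b_0=12(\lambda^3-\lambda^2)$, and its first three leading minors are $125$, $124$ and $24$. This gives (C2) and (C3). Finally, for $k=1,2,3$ the numbers $E_0(U_k,P_{k-1})$ and $E_0(U_k,P_k)$ agree, with common values $-491$, $-795$ and $-867$. So $E_0$ fits the run.
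\end{proof}

\begin{lemma}\label{lem:seedm}
For every $m\ge2$ there is a seed with $N=m+2$.
\end{lemma}

\begin{proof}
Let $L$ be large and $\tau\in[0,2]$, and put $\chi_0=\lambda^m-(\tau/L)\lambda$ and $\Psi_0=(\lambda-1)^2\chi_0$. Then $\chi_0(1)>0$, and the zeros of $\chi_0$ lie in the open unit disk. All estimates below are for $L\to\infty$, uniformly in $\tau$.

\emph{The form.} With $\omega(f)=f'(1)+f''(1)/2$, define
\[
S(f,v)=f'(1)v'(1)-f(1)\omega(v)-\omega(f)v(1).
\]
Then $S(\lambda^i,\lambda^j)=-\max(i,j)-\binom{|i-j|}2$, and hence $S(f,v)-S(\lambda f,\lambda v)=f(1)v(1)$. Let $T$ be the form which depends only on the remainders of its arguments modulo $\chi_0$ and satisfies
\[
T(\lambda^i,\lambda^j)=LM_{ij}+\binom{|i-j|}2,\qquad M_{ij}=(m-\max(i,j))^2,\qquad 0\le i,j<m.
\]
The matrix $M$ is positive definite by \eqref{eq:max}. Set $E_0=S+T$. Then (C1) holds with $h_0=\chi_0(1)$.

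The remainders of $\lambda^m$ and $\lambda^{m+1}$ are $\bigo(1/L)$. So the form $T(f,v)-T(\lambda f,\lambda v)$, which also depends only on remainders, has entries $L(2m-2\max(i,j)-1)+\bigo(1)$ on $\Pi_m$. It is positive definite there by \eqref{eq:max}. Therefore $D_0$ is positive semidefinite, and $D_0(f,f)=0$ exactly when $f(1)=0$ and $\chi_0$ divides $f$. This gives (C2) and (C3).

\emph{The run.} For $j\le k<m$ we have $E_0(\lambda^k,\lambda^j)=L(m-k)^2-k$. Thus $U_k=\lambda^k$ satisfies \eqref{eq:fit} for $k<m$. Put $\Delta_j=\lambda^j-\lambda^m$ for $0\le j<m$, so that $E_0(\Delta_i,\Delta_j)=LM_{ij}+\bigo(1)$. We seek
\[
U_m=\lambda^m+L^{-1}\sum_{j=0}^{m-1}a_j\Delta_j.
\]
The equations $E_0(U_m,\Delta_i)=0$ read
\[
\sum_{j=0}^{m-1}\big(M_{ij}+\bigo(1/L)\big)a_j=\binom{m-i}2-\tau M_{1i}+\bigo(1/L).
\]
They have a unique solution, which is bounded. Subtracting equation $i=1$ from equation $i=0$ gives
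\[
a_0=a_*+\bigo(1/L),\qquad a_*=\frac{m-1}{2m-1}\in(0,1/2).
\]
Next put $\Delta=\lambda^m-P_{m+1}$ and seek
\[
U_{m+1}=P_{m+1}+\gamma\Delta+L^{-1}\sum_{j=1}^{m-1}\tilde a_j\Delta_j.
\]
Since $P_{m+1}=\lambda^{m+1}+\bigo(1/L)$, we have $E_0(P_{m+1},\Delta)=\bigo(1/L)$ and $E_0(\Delta,\Delta)=1+\bigo(1/L)$. Also $E_0(P_{m+1},\Delta_j)$ and $E_0(\Delta,\Delta_j)$ are bounded. Orthogonality of $U_{m+1}$ to $\Delta,\Delta_1,\dots,\Delta_{m-1}$ is thus a linear system which, up to $\bigo(1/L)$, is block triangular with diagonal blocks $1$ and $(M_{ij})_{i,j\ge1}$. Its unique solution has $\gamma=\bigo(1/L)$ and bounded $\tilde a_j$. We have obtained a run of length $m+2$, fitted by $E_0$ and continuous in $\tau$.

\emph{The choice of $\tau$.} Let $\varphi(f)$ be the coefficient of $U_0$ in the expansion of $f\in\Pi_{m+2}$ in $U_0,\dots,U_{m+1}$. Then $\varphi(1)=1$ and $\varphi(\lambda^j)=0$ for $1\le j<m$. From $\varphi(U_m)=0$ we get $\varphi(\lambda^m)=-a_*/L+\bigo(L^{-2})$. From $\varphi(U_{m+1})=0$ we get $\varphi(P_{m+1})=\bigo(L^{-2})$. As $P_{m+1}$ has no constant term, also $\varphi(\lambda^{m+1})=\bigo(L^{-2})$. Hence
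\[
L\,\varphi(\Psi_0/\lambda)=L\,\varphi\big((\lambda-1)^2(\lambda^{m-1}-\tau/L)\big)=2a_*-\tau+\bigo(1/L).
\]
By the intermediate value theorem this vanishes for some $\tau=2a_*+\bigo(1/L)$. Then $\Psi_0/\lambda\in\spn(U_1,\dots,U_{m+1})$, which is (S1).

The span in (S2) is $\spn(\lambda^2,\dots,\lambda^m,P_{m+1})$. In any monic member of degree $m+1$, the coefficient of $\lambda$ is $a_*/L+\bigo(L^{-2})$. In $b_0=(\lambda-1)\chi_0$ it is $\tau/L=2a_*/L+\bigo(L^{-2})$. This proves (S2). Finally $P_{m+1}'(1)-P_m'(1)=1+\bigo(1/L)$, which proves (S3).
\end{proof}

\subsection{Completing a period}\label{sub:cycle}

The extrapolation creates a large new component, which must decay before the period ends. The next lemma supplies its Gram matrix during the decay.

\begin{lemma}\label{lem:chain}
Let $l=6$ if $m=1$, and $l=2^{10}m^5$ otherwise. There are positive numbers $c_0=1,c_1,\dots,c_{l-1}$, equal to a common value $c$ for $i\ge m$, and a symmetric matrix $(\Gamma_{ij})_{0\le i,j\le l}$ with last row zero, such that
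\begin{enumerate}
\item[(G1)] $c_i\Gamma_{ij}=1$ for $0\le j\le i\le m$;
\item[(G2)] for each $m<i<l$, the number $c_{j-1}(c\,\Gamma_{ij}-1)$ is the same for all $i-m\le j\le i$;
\item[(G3)] the matrix $\Lambda=(\Gamma_{ij}-\Gamma_{i+1,j+1})_{0\le i,j<l}$ is positive definite.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m=1$ take $c=2$, and define $\Lambda$ by
\begin{align*}
100\,y^T\Lambda y={}&2y_0^2+11(2y_0+y_1)^2+(2y_0+y_1-y_2)^2\\
&+(y_2+y_3)^2+(y_2+y_3+y_4)^2+8(y_2+y_3+y_4+y_5)^2.
\end{align*}
This is positive definite, and summing along diagonals determines $\Gamma$. The diagonal of $100\,\Gamma$ is $(100,50,38,27,17,8,0)$ and its subdiagonal is $(50,26,27,17,8,0)$. These values satisfy (G1) and (G2).

For $m\ge2$ let $\epsilon_i=\epsilon(1+1/(i+1))$ for $0\le i<l$, with $\epsilon<1/l$ chosen so that their sum is one. Put $t_i=\epsilon_i+\dots+\epsilon_{l-1}$, $t_l=0$ and $c_i=1/t_{\min(i,m)}$. Let $\Gamma_{ij}=t_{\max(i,j)}-F_{ij}$, where
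\[
F_{ij}=F_{ji}=(t_{j-1}-t_m)(t_m-t_i)/t_m\qquad\text{for }1\le j\le m<i\le2m,
\]
and all other entries of $F$ are zero. Then (G1) is immediate, and substitution gives (G2) with common value $c(ct_i-1)$.

Each row of $F$ has at most $m$ nonzero entries. They are at most $8m^2\epsilon^2$, since $t_m\ge1/2$, so $\nr F\le8m^3\epsilon^2$. Write $s_i=y_0+\dots+y_i$. By \eqref{eq:max} and $\sum_{i\le2m}y_i^2\le4\sum_{i\le2m}s_i^2$,
\[
y^T\Lambda y\ge\epsilon\sum_{i<l}\frac{s_i^2}{(i+1)(i+2)}-64m^3\epsilon^2\sum_{i\le2m}s_i^2.
\]
For $i\le2m$ we have $(i+1)(i+2)\le16m^2$. Since $\epsilon<2^{-10}m^{-5}$, (G3) follows.
\end{proof}

We can now build a whole period. Condition \eqref{eq:wrap} below will ensure that residuals left in the window from the previous period receive coefficient zero.

\begin{lemma}\label{lem:cycle}
Let $N$ be the length of a seed and let $p=N+l$. There is a run of length $p$ with $U_k=P_k$ for $p-m-1\le k<p$, and a form $E$ which fits it and is critical for $\Psi=P_p-1$ with some constant $h$, such that
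\begin{equation}\label{eq:wrap}
E(U_k,P_i-U_k)=-h,\qquad 0\le k<m,\quad p+k-m\le i<p.
\end{equation}
\end{lemma}

\begin{proof}
Fix the seed and mark its polynomials with a hat. By (S1), $\Psi_0=\sum_{j=N-m}^N\psi_j\hat P_j$, where $\sum_j\psi_j=0$ and $\psi_N\ne0$. All limits and estimates in this proof refer to a parameter $K\to\infty$.

\emph{Step 1: the run.} Let $U_k=\hat U_k$ for $k\le N-2$. With a real number $\eta$ to be chosen, continue with
\begin{align*}
U_{N-1}&=\hat U_{N-1}+(\eta/K)(P_{N-1}-P_{N-2}),\\
U_N&=P_N+K\sum_{j=N-m}^N\psi_jP_j,\\
U_{N+i}&=P_N+(c_i/c_{i-1})(P_{N+i}-P_N),\qquad 1\le i<l.
\end{align*}
For $i>m$ the last line says $U_{N+i}=P_{N+i}$. So for bounded $\eta$ and large $K$ this is a run of depth $m$. As $l\ge2m+2$, it has $U_k=P_k$ for $k\ge p-m-1$.

Put $J_i=K\lambda^i\Psi_0$ for $0\le i\le l$. Then
\[
U_N=J_0+P_N+\eta\psi_N\lambda(P_{N-1}-P_{N-2}),\qquad U_{N+i}=c_i\lambda^iU_N+q_iP_N,
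\]
with polynomials $q_i$ independent of $K$ and $\eta$. Hence $P_p'(1)$ is an affine function of $\eta$. Its value at $\eta=0$ does not depend on $K$, because $J_l'(1)=0$. Its slope tends to $c\psi_N(P_{N-1}'(1)-P_{N-2}'(1))$, which is nonzero by (S3). Choose $\eta$ so that $P_p'(1)=0$. This $\eta$ converges as $K\to\infty$, and
\begin{equation}\label{eq:large}
U_{N+i}=c_iJ_i+\bigo(1),\qquad P_{N+i+1}=c_iJ_{i+1}+\bigo(1),\qquad 0\le i<l.
\end{equation}
Thus $\Psi=P_p-1=(\lambda-1)^2\chi$, and $\chi/K$ tends to $c\lambda^l\chi_0$, which has the same degree. For large $K$, the zeros of $\chi$ therefore lie in the open unit disk and $\chi(1)>0$. Moreover $b=cK\lambda^lb_0+\bigo(1)$, which we write as
\begin{equation}\label{eq:b}
b=cKb_0+b_1,\qquad b_1=c(J_0+\dots+J_{l-1})+\bigo(1).
\end{equation}
The $\bigo(1)$ polynomials in \eqref{eq:large} and \eqref{eq:b} have convergent coefficients.

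Each $f\in\Pi_p$ is uniquely $r_f+\sum_{i<l}y_{f,i}J_i$ with $r_f\in\Pi_N$, and $f,r_f$ have the same value and derivative at one. Write $[f]=(r_f,y_f)\in\Pi_N\times\R^l$ and $e_i=[J_i]$, and identify $r\in\Pi_N$ with $(r,0)$. A bounded polynomial has bounded $r_f$ and $y_f=\bigo(1/K)$. The coordinates of $b_1$, and of $P_k$ and $U_k$ for $k<p$, converge. We denote their limits by a bar. Since $\bar U_{N+i}\in c_ie_i+\Pi_N$, the $\bar U_k$ form a basis of $\Pi_N\times\R^l$.

\emph{Step 2: a linear system for the form.} On $\Pi_p$ we seek
\begin{equation}\label{eq:ansatz}
E(f,v)=E_0(f,v)+Kh_0\sum_{i,j<l}\Gamma_{ij}y_{f,i}y_{v,j}+K^{-1}Y(r_f,r_v)+Z([f],[v]),\qquad h=cKh_0+h_1.
\end{equation}
The unknowns are a number $h_1$, a form $Y$ on $\Pi_N$, and a form $Z$ on $\Pi_N\times\R^l$ which vanishes when both arguments lie in $\Pi_N$. If they are bounded, then (C1) for $E_0$ gives
\begin{equation}\label{eq:lead}
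E(f,v)=Kh_0\big(a\tilde a\,\Gamma_{ij}-a\,v(1)-\tilde a\,f(1)\big)+\bigo(1)
\end{equation}
for $f=aJ_i+\bigo(1)$ and $v=\tilde aJ_j+\bigo(1)$ in $\Pi_p$. Here $i,j<l$, and $a,\tilde a$ are fixed and may be zero.

Define
\[
V_k=\begin{cases}
\{P_{N-m},\dots,P_{N-1}\}\cup\{U_j:N\le j<k\},& N\le k\le N+m,\\
\{P_{k-m},\dots,P_{k-1}\},& N+m<k<p.
\end{cases}
\]
In the first case $V_k$ has the same affine hull as $P_{N-m},\dots,P_{k-1}$. Fix a basis $B$ of $\{r\in\Pi_N:r(1)=0\}$ which contains $b_0$. We impose
\begin{alignat*}{3}
&\text{(a)}\quad&K\,E(U_k,P_j-U_k)&=0,&\qquad&k<N,\ \ k-m_k\le j<k,\\
&\text{(b)}&E(U_k,v-U_k)&=0,&&N\le k<p,\ \ v\in V_k,\\
&\text{(c)}&E(U_k,P_i-U_k)+h&=0,&&0\le k<m,\ \ p+k-m\le i<p,\\
&\text{(d)}&K^{-1}E(b,J_i)&=0,&&0\le i<l,\\
&\text{(e)}&E(b,r)-hr'(1)&=0,&&r\in B.
\end{alignat*}
Equations (a) and (b) imply \eqref{eq:fit}, equation (c) is \eqref{eq:wrap}, and (d) and (e) give \eqref{eq:C2}. They form an inhomogeneous linear system in $(Y,Z,h_1)$. We show that it has a solution which stays bounded as $K\to\infty$.

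First, the left sides are bounded when $(Y,Z,h_1)=0$. For (a) this holds because $E_0$ fits the seed and $U_{N-1}-\hat U_{N-1}=\bigo(1/K)$. For (b), let $k=N+i$. If $v=\tilde aJ_j+\bigo(1)$ and $v(1)=1$, then \eqref{eq:lead} gives
\[
E(U_k,v)=Kh_0\big(\tilde a(c_i\Gamma_{ij}-1)-c_i\big)+\bigo(1).
\]
The leading term is the same for all $v\in V_k\cup\{U_k\}$, by (G1) if $i\le m$ and by (G2) if $i>m$. For (c), \eqref{eq:lead} gives $E(U_k,P_i-U_k)=-cKh_0+\bigo(1)$. For (d), $E_0(b,J_i)=0$ because $b(1)=0$, and $y_b=y_{b_1}$ is bounded. For (e), we have $E_0(b_0,r)=h_0r'(1)$ by \eqref{eq:C2}. By \eqref{eq:b} the left side is then $E_0(b_1,r)$, which is bounded because $r(1)=0$.

Second, the linear parts of (a)--(e) converge, respectively, to
\begin{gather*}
Y(\bar U_k,\bar P_j-\bar U_k),\qquad Z(\bar U_k,\bar v-\bar U_k),\qquad Z(\bar U_i,\bar U_k)+h_1,\\
cZ(e_i,b_0),\qquad cY(b_0,r)+c\sum_{i<l}Z(e_i,r)-h_1r'(1).
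\end{gather*}
It remains to show that these expressions can be given arbitrary values.

\emph{Step 3: the limit system is onto.} We specify $Y$ and $Z$ by their rows in the basis $\bar U_k$, with all diagonal entries zero. Note that $Z(\bar U_{N+i},r)=c_iZ(e_i,r)$ for $r\in\Pi_N$.

Equations (a) prescribe each row of $Y$ at polynomials of distinct degrees, so we can choose $Y$ to satisfy them. Equations (d) prescribe the numbers $Z(e_i,b_0)$. Equation (e) with $r=b_0$ then determines $h_1$, because $b_0'(1)=\chi_0(1)\ne0$.

Now (b), (c) and (d) prescribe row $k=N+i$ of $Z$ at the limits of the members of $V_k$, at $b_0$, and, if $k\ge p-m$, at some of $U_0,\dots,U_{m-1}$. These vectors lie in $\spn(\bar U_0,\dots,\bar U_{k-1})$, and we check that they are linearly independent. Those outside $\Pi_N$ are, modulo $\Pi_N$, nonzero multiples of distinct $e_j$ with $j<i$. Those inside $\Pi_N$ are:
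\begin{itemize}
\item for $k\le N+m$, the polynomials $b_0,P_{N-m},\dots,P_{N-1}$, which are independent by (S2);
\item for $N+m<k<p-m$, only $b_0$;
\item for $k\ge p-m$, the polynomial $b_0$ and some of $U_0,\dots,U_{m-1}$, which have distinct degrees.
\end{itemize}
So the rows of $Z$ can be chosen to satisfy (b), (c) and (d).

Row $N+m+1$ is of the second kind, because $l\ge2m+2$. We can therefore change it on $\Pi_N$ by any functional vanishing at $b_0$, while keeping all its prescribed values. Such a change satisfies the remaining equations (e). The limit system is thus onto, and (a)--(e) have a bounded solution for large $K$. With this solution $h>0$. Extend $E$ to $\Pi$ by \eqref{eq:extend}. Then (C1), (C2), \eqref{eq:fit} and \eqref{eq:wrap} hold.

\emph{Step 4: positivity.} As $b$ is in the kernel of $D$ on $\Pi_p$, it suffices for (C3) to prove that $D$ is positive definite on some complement of $b$. By \eqref{eq:b}, $r_b$ has degree $N-1$ for large $K$. So $\Pi_{N-1}\oplus\spn(J_0,\dots,J_{l-1})$ is such a complement.

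We need the values of $E$ at $J_l$, which has degree $p$. Since $\Psi=cJ_l+\bigo(1)$, division gives $J_l=\beta\Psi+f$, where $\beta=1/c+\bigo(1/K)$ and $f\in\Pi_p$ is bounded with $f(1)=0$. By (C1) and \eqref{eq:lead}, it follows that $E(J_l,r)=-Kh_0r(1)+\bigo(1)$ for fixed $r\in\Pi_N$, and $E(J_l,J_j)=\bigo(1)$ for $j\le l$. Recall that the last row of $\Gamma$ is zero. For fixed $r,\tilde r\in\Pi_{N-1}$ and $i,j<l$ we obtain
\[
D(r,\tilde r)=D_0(r,\tilde r)+\bigo(1/K),\qquad D(r,J_i)=\bigo(1),\qquad D(J_i,J_j)=Kh_0\Lambda_{ij}+\bigo(1).
\]
After each $J_i$ is divided by $\sqrt K$, the matrix of $D$ on the complement tends to the block diagonal matrix with blocks $D_0$ and $h_0\Lambda$. This is positive definite by (C3) for the seed and (G3). Any sufficiently large $K$ therefore proves the lemma.
\end{proof}

\subsection{A two-step residual estimate}\label{sub:two}

The upper bounds rest on the following lemma. Its idea, that little progress forces the least-squares corrections to be small, is also used in \cite{GLZ,LZ26}.

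\begin{lemma}\label{lem:two}
Let $\nr A<1$ and $s=\nr{(I-A)^{-1}}^{-1}$. For residuals of Algorithm \ref{alg} with depth $m\ge1$, put $d_k=w_{k+1}-Aw_k^\alpha$. Then
\[
\nr{w_{k+2}}\le(1+s^2/6)^{-1/2}\nr{w_k}+\nr{d_k}+\nr{d_{k+1}}.
\]
\end{lemma}

\begin{proof}
Let $u=w_k^\alpha$ and $v=Au$. By \eqref{eq:normal}, $\nr v^2\le\nr u^2=\nr{w_k}^2-\nr{w_k-u}^2$. The parallelogram law and the inequality $x^2/2+y^2/4\ge(x+y)^2/6$ give
\[
\nr{\tfrac12(w_k+v)}^2\le\nr{w_k}^2-\tfrac12\nr{w_k-u}^2-\tfrac14\nr{w_k-v}^2\le\nr{w_k}^2-\tfrac16\nr{u-v}^2.
\]
Also $\nr{u-v}\ge s\nr u\ge s\nr v$. So the shorter of $v$ and $\frac12(w_k+v)$ has norm at most $(1+s^2/6)^{-1/2}\nr{w_k}$. These two vectors are within $\nr{d_k}$ of $w_{k+1}$ and $\frac12(w_k+w_{k+1})$, both of which are admissible at step $k+1$. The result follows from $\nr{w_{k+2}}\le\nr{w_{k+1}^\alpha}+\nr{d_{k+1}}$.
\end{proof}

\section{Worst-case convergence rates}\label{sec:rates}

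We first turn the period of Lemma \ref{lem:cycle} into a family of contractions.

\begin{theorem}[Slow convergence at every depth]\label{thm:lower}
Let $m\ge1$. Put $p=10$ if $m=1$, and $p=2^{10}m^5+m+2$ otherwise. There are constants $C,\delta_0>0$, depending only on $m$, with the following property. For every $n\ge p$ and $0<\delta<\delta_0$ there are $A\in\R^{n\times n}$ and $x_0\in\R^n$ such that
\[
\nr A<1,\qquad\rho(A)=1-\delta,
\]
and Algorithm \ref{alg} with depth $m$, applied to $g(x)=Ax$ from $x_0$, satisfies
\begin{equation}\label{eq:slow}
\nr{w_{k+1}}>(1-C\delta^2)\nr{w_k}\qquad\text{for all }k\ge0.
\end{equation}
The residuals in each window are linearly independent, so the coefficients are unique. They satisfy $|\alpha_j^k|\le C$ and $|\alpha_k^k|\ge1/C$.
\end{theorem}

\begin{proof}
It suffices to treat $n=p$, since $A$ and $x_0$ can be padded with zeros. Fix the run, the form $E$ and the constant $h$ given by Lemmas \ref{lem:seed1}, \ref{lem:seedm} and \ref{lem:cycle}. Let $\sigma>0$ be small and put $\mu=1-h\sigma^2$. Change only the last step of the run, to
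\[
U_{p-1}=P_{p-1}+\sigma(P_{p-1}-P_{p-2}).
\]
Since $P_{p-1}=\lambda P_{p-2}$, the last polynomial $\lambda U_{p-1}$ becomes
\[
Q_\sigma=1+\Psi+\sigma(\lambda-1)P_{p-1}.
\]
Let $A$ be multiplication by $\lambda$ on $\Pi_p$, modulo $Q_\sigma-\mu$. Then
\begin{equation}\label{eq:A}
AU_k=P_{k+1}\quad(k<p-1),\qquad AU_{p-1}=\mu P_0.
\end{equation}

\emph{The spectrum.} The eigenvalues of $A$ are the zeros of $Q_\sigma-\mu$. As $\sigma\to0$, all but two of them tend to the zeros of $\chi$, which lie in the open unit disk. Moreover,
\[
\sigma^{-2}\big(Q_\sigma(1+\sigma\zeta)-\mu\big)\longrightarrow\chi(1)\zeta^2+\zeta+h
\]
locally uniformly in $\zeta$. This quadratic has positive coefficients, so its zeros $\zeta_\pm$ have negative real parts. By Hurwitz's theorem the other two eigenvalues are $1+\sigma\zeta_\pm+o(\sigma)$. Hence
\begin{equation}\label{eq:rho}
\rho(A)=1-a\sigma+o(\sigma)\qquad\text{for some }a>0.
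\end{equation}

\emph{The inner product.} We need a form $E_\sigma$ on $\Pi_p$ which fits the modified run and satisfies
\begin{equation}\label{eq:wrap2}
E_\sigma(U_k,P_i-\mu U_k)=-h,\qquad 0\le k<m,\quad p+k-m\le i<p.
\end{equation}
This is a linear system with coefficients polynomial in $\sigma$, and $E$ solves it at $\sigma=0$. At $\sigma=0$ the system is onto. Indeed $P_i=U_i$ for $i\ge p-m$. So for forms with zero diagonal in the basis $U_k$, the equations prescribe row $i$ at the $P_j$ with $i-m_i\le j<i$ and at the $U_k$ with $0\le k\le i-p+m$. These have distinct degrees below $i$, because $p>2m$. Hence there is a solution $E_\sigma=E+\bigo(\sigma)$. Define
\[
\langle f,v\rangle=f(1)v(1)+\sigma^2E_\sigma(f,v),\qquad D_\sigma(f,v)=\sigma^{-2}\big(\langle f,v\rangle-\langle Af,Av\rangle\big).
\]

We claim that $D_\sigma$ is positive definite. On $\Pi_{p-1}$ we have $Af=\lambda f$, so $D_\sigma=D+\bigo(\sigma)$ there. This is uniformly positive definite by (C3). A complement of $\Pi_{p-1}$ is spanned by
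\[
b_\sigma=\frac{Q_\sigma-1}{\lambda-1}=b+\sigma P_{p-1},\qquad\text{which satisfies}\quad b_\sigma(1)=\sigma,\quad Ab_\sigma=b_\sigma-h\sigma^2.
\]
For $v\in\Pi_{p-1}$, using \eqref{eq:C2}, we find
\begin{align*}
D_\sigma(b_\sigma,v)&=hv(1)-E(b,(\lambda-1)v)+\bigo(\sigma)=\bigo(\sigma),\\
D_\sigma(b_\sigma,b_\sigma)&=2h\langle b_\sigma,1\rangle-h^2\sigma^2\langle1,1\rangle=2h\sigma+\bigo(\sigma^2).
\end{align*}
The Schur complement is $2h\sigma+\bigo(\sigma^2)>0$, which proves the claim. As $\rho(A)<1$, we have $\langle f,f\rangle=\sigma^2\sum_{j\ge0}D_\sigma(A^jf,A^jf)$. So $\langle\cdot,\cdot\rangle$ is an inner product, and $\nr A<1$ in its norm. An orthonormal basis now identifies $\Pi_p$ with Euclidean $\R^p$.

\emph{The iteration.} Take $x_0=(A-I)^{-1}P_0$. We claim that
\begin{equation}\label{eq:periodic}
w_{\nu p+k}=\mu^\nu P_k,\qquad w^\alpha_{\nu p+k}=\mu^\nu U_k\qquad(\nu\ge0,\ 0\le k<p).
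\end{equation}
Suppose the residuals up to index $\nu p+k$ are as stated. After division by $\mu^\nu$, the window consists of the $P_j$ with $k-m_k\le j\le k$ and, if $\nu\ge1$, the $\mu^{-1}P_i$ with $p+k-m\le i<p$. These have distinct degrees, so they are linearly independent, and $U_k$ is an affine combination of them. By \eqref{eq:fit} and \eqref{eq:wrap2},
\[
\langle U_k,P_j-U_k\rangle=0,\qquad\langle U_k,P_i-\mu U_k\rangle=1-\mu-h\sigma^2=0.
\]
So \eqref{eq:normal} gives $w^\alpha_{\nu p+k}=\mu^\nu U_k$, and \eqref{eq:affine} and \eqref{eq:A} give the next residual. This proves \eqref{eq:periodic} by induction. The coefficients are those of the run, padded with zeros, so they satisfy the stated bounds.

The ratios $\nr{w_{k+1}}/\nr{w_k}$ are less than one, and any $p$ consecutive ratios have product $\mu$. Each therefore exceeds $1-h\sigma^2$. Finally, $\rho(A)$ is continuous in $\sigma$. By \eqref{eq:rho}, every small $\delta$ equals $1-\rho(A)$ for some $\sigma\le2\delta/a$, and \eqref{eq:slow} follows.
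\end{proof}

\begin{remark}
The bound of \cite{EPRX} holds on these examples, with both $\theta_k$ and $\kappa$ larger than $1-C\delta^2$. For any fixed $\epsilon>0$ and small $\delta$, it becomes false if $\kappa$ is replaced by $\rho^\epsilon$. Quadratic terms cannot repair it, since by \eqref{eq:periodic} they are $o(\nr{w_k})$. By scaling, $x_0$ may be taken arbitrarily close to the fixed point.
\end{remark}

We next show that the examples are as slow as possible, up to a constant. For an affine contraction with linear part $A$, and for $m\ge0$, let $N_m(A)$ be the least $k$ such that Algorithm \ref{alg} with depth $m$ gives $\nr{w_k}\le\frac12\nr{w_0}$ from every starting point. Thus $N_0(A)$ is the iteration count of the plain method.

\begin{theorem}[Iteration counts]\label{thm:count}
For every $m\ge1$ and every affine contraction, in any dimension,
\[
N_m(A)\le96\,N_0(A)^2.
\]
For each $m\ge1$ there is $C_m>0$ such that the $p\times p$ matrices of Theorem \ref{thm:lower} satisfy $N_m(A)\ge N_0(A)^2/C_m$ for small $\delta$, and $N_0(A)\to\infty$ as $\delta\to0$.
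\end{theorem}

\begin{proof}
Write $N_0=N_0(A)$, which is the least $k$ with $\nr{A^k}\le1/2$. The Neumann series gives $\nr{(I-A)^{-1}}\le2N_0$. Lemma \ref{lem:two} applies with $d_k=0$, so every four steps divide the residual norm by at least $1+1/(24N_0^2)$. By Bernoulli's inequality, $24N_0^2$ such blocks halve it.

For the second statement, let $A$ be a $p\times p$ matrix from Theorem \ref{thm:lower}, with eigenvalues $\lambda_i$, and let $\nr v=1$. Parseval's identity and \eqref{eq:DS} give
\[
\sum_{k\ge0}\nr{A^kv}^2=\frac1{2\pi}\int_0^{2\pi}\nr{(e^{it}I-A)^{-1}v}^2\,dt\le\cot^2\Big(\frac\pi{4p}\Big)\sum_{i=1}^p\frac1{1-|\lambda_i|^2}\le\frac{2p^3}\delta.
\]
The terms on the left are nonincreasing, so $\nr{A^k}^2\le2p^3/((k+1)\delta)$. Hence $N_0\le8p^3/\delta$. Also $\nr{A^k}\ge(1-\delta)^k$ gives $N_0\ge1/(2\delta)$. In the same way, \eqref{eq:slow} gives $N_m(A)\ge1/(2C\delta^2)$. So we may take $C_m=128Cp^6$.
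\end{proof}

In fixed dimension the same lemma bounds the asymptotic rate in terms of $\rho$ alone. This part extends to nonlinear maps.

\begin{theorem}[Asymptotic rate]\label{thm:upper}
Let $g$ be a contraction on $\R^n$ which is differentiable at $x^*$, let $\rho$ be the spectral radius of $g'(x^*)$, and let $m\ge1$. Suppose that $g$ is affine, or that the iterates of Algorithm \ref{alg} converge to $x^*$ with bounded coefficients. Then
\[
\limsup_{k\to\infty}\nr{w_k}^{1/k}\le1-\frac{(1-\rho)^2}{50n^2}.
\]
\end{theorem}

\begin{proof}
Let $A=g'(x^*)$, and write $g(x_j)-x^*=A(x_j-x^*)+\xi_j$. Substitution in the algorithm gives $d_k=\xi_{k+1}-\sum_j\alpha_j^k\xi_j$. This is zero if $g$ is affine. In the other case, $\nr{x_j-x^*}\le\nr{w_j}/(1-\kappa)$ and the bound on the coefficients show that
\[
\nr{d_k}=o\Big(\max_{k-m\le j\le k}\nr{w_j}\Big).
\]
For any $t>(1+s^2/6)^{-1/4}$, Lemma \ref{lem:two} and induction from a sufficiently large index then give $\nr{w_k}=\bigo(t^k)$.

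By \eqref{eq:DS}, $s\ge\pi(1-\rho)/(4n)$. Hence $s^2/6\ge x$, where $x=(1-\rho)^2/(10n^2)\le1/10$. For such $x$ we have $(1+x)^{-1/4}\le1-x/5$, which completes the proof.
\end{proof}

For affine maps, a bound of this order also follows from \eqref{eq:DS} and the numerical radius bound of \cite{LZ26}. Theorem \ref{thm:lower} shows that the order is attained. For fixed $m$ and $n\ge p$, the worst asymptotic factor over all affine contractions on $\R^n$ with spectral radius $\rho$, and all starting points, is
\[
1-\Theta\big((1-\rho)^2\big)\qquad\text{as }\rho\to1.
\]

\begin{remark}
Since the residuals in each window are linearly independent, any fixed number of iterates depends continuously on $(A,x_0)$ near the examples. So for any prescribed number of steps, \eqref{eq:slow} holds throughout those steps on an open set of matrices and starting points. We do not claim that the periodic pattern is attracting, or that it is typical.
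\end{remark}

\section{Conclusion}

The first-order bound $\theta_k\kappa$ for Anderson acceleration improves on the Lipschitz constant, but it cannot be strengthened to a guaranteed improvement on the true rate of the plain iteration. At every fixed depth, the undamped method can square the iteration count of a linear contraction, with unique and uniformly bounded coefficients. For affine contractions it can do no worse.

Our dimensions and constants are not optimized. We have not determined the smallest dimension in which squaring occurs, the sharp dependence on $n$ in Theorem \ref{thm:upper}, or the effect of damping. It also remains open whether the slow rate can persist for all time on an open set of starting points.

\end{document}
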